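# The deficiency of spherical location estimators under high concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paindaveine and Verdebout (2020) proved that, for highly concentrated samples from a density proportional to $f(\kappa x^\top\theta)$ on the unit sphere of $\mathbb R^p$, the spherical mean is asymptotically efficient for a broad class of monotone functions $f$. We determine how much is left to be gained under squared chordal loss. For any sample size $n\ge3$ and specified $(\kappa,f)$, the spherical mean is admissible only at Fisher–von Mises–Langevin distributions. We then study the deficiency of an estimator, that is, the number of observations it loses against the best estimator that knows $(\kappa,f)$. Suppose that $\log f$ is sufficiently smooth near $\kappa$ and that the effective concentration $\kappa f'(\kappa)/f(\kappa)$ is of order $n^a$, with $a>0$. The worst-case deficiency of the spherical mean diverges for $a<1/2$. In contrast, if $1/(2a)$ is not an integer, the smallest worst-case deficiency achievable without knowing $(\kappa,f)$ converges to
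$$\frac{(K-1)(K+2)}{p-1},\qquad K=\Big\lfloor\frac1{2a}\Big\rfloor+1 .$$
One explicit estimator attains all these values. We also find the exact limit at the critical rates, and show that no estimator has bounded worst-case deficiency when the effective concentration diverges more slowly than every power of $n$.

*Keywords:* admissibility, concentrated distributions, deficiency, directional statistics, second-order semiparametric efficiency.

## 1. Introduction

A standard model for directional data on $\mathcal S^{p-1}=\{x\in\mathbb R^p:\|x\|=1\}$, $p\ge2$, assumes that $X_1,\dots,X_n$ are independent, with a common density proportional to $f(\kappa x^\top\theta)$. The location $\theta\in\mathcal S^{p-1}$ is the parameter of interest. The concentration $\kappa>0$ and the *angular function* $f:\mathbb R\to(0,\infty)$ are nuisances. Throughout, $f$ is non-decreasing, and strictly increasing on $[0,\infty)$. The choice $f=\exp$ gives the Fisher–von Mises–Langevin (FvML) distributions, whose maximum likelihood estimator of location is the spherical mean $\hat\theta=\bar X/\|\bar X\|$.

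At fixed $\kappa$, the spherical mean is in general inefficient, and Ley et al. (2013) provide rank-based competitors. Paindaveine and Verdebout (2020), hereafter PV, showed that this inefficiency disappears when $\kappa=\kappa_n$ diverges with $n$. Write $\varphi_f=f'/f$ and call
$$\lambda=\kappa\varphi_f(\kappa)$$
the *effective concentration*. Under their regularity conditions, $\hat\theta$ converges at rate $\sqrt{n\lambda}$ and reaches the efficiency bound of the model in which $(\kappa,f)$ is specified. To first order, nothing improves on the spherical mean, and ignorance of $f$ costs nothing.

Finer comparisons are classical in Euclidean models. Kagan, Linnik and Rao (1965) proved that the mean of $n\ge3$ centered observations with finite variance is an admissible location estimator only at the Gaussian. Hodges and Lehmann (1970) introduced deficiency to separate procedures that are equivalent to first order. A regular finite-dimensional nuisance typically costs a bounded number of observations (see Amari, 1985). In the infinite-dimensional problems solved by Golubev and Härdle (2000) and by Dalalyan, Golubev and Tsybakov (2006), the cost is governed by a nonparametric risk and is unbounded. For symmetric unimodal densities with no smoothness, Compton and Valiant (2025) and Wang and Gao (2026) study when the first-order rate itself can be preserved.

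On spheres, FvML distributions are characterized by their maximum likelihood estimator (Bingham and Mardia, 1975; Duerinckx and Ley, 2012). Decision theory on the circle goes back at least to Rukhin (1972), and the spherical mean is known to be the best equivariant estimator in the FvML model (see McCormack and Hoff, 2021). To the best of our knowledge, the following questions are open:

1. Can the optimality found by PV be exact at some non-FvML distribution?
2. If not, how many observations does the spherical mean lose?
3. How many of these can be recovered when $f$ is unspecified?

The third question is the main one, and its answer is specific to high concentration. Although $f$ is infinite-dimensional, its cost is a finite number of observations, provided that $\lambda$ grows polynomially and $f$ is smooth enough. This number is a step function of the growth exponent of $\lambda$.

Sections 2, 3 and 4 answer the three questions in turn, and Section 5 concludes. All proofs are in the appendix.

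## 2. Finite-sample optimality

Put $d=p-1$. Estimators take values in $\mathcal S^{p-1}$ and may be randomized. Define
$$R_n(T;\kappa,f)=\sup_\theta\,\mathrm E_{\theta,\kappa,f}\|T-\theta\|^2,\qquad R_n^*(\kappa,f)=\inf_TR_n(T;\kappa,f).$$
Thus $R_n^*$ is the minimax risk of a statistician who knows $(\kappa,f)$. Our first result is a spherical Kagan–Linnik–Rao theorem. It requires no smoothness.

**Theorem 2.1.** *Let $p\ge2$ and $n\ge3$, and let $(\kappa,f)$ be specified. For the loss $\|T-\theta\|^2$, the following are equivalent: (i) the spherical mean is admissible; (ii) it is minimax; (iii) the distribution is FvML, that is, $\log f$ is affine on $(-\kappa,\kappa)$.*

PV also center their confidence caps at $\hat\theta$. For caps of a fixed size, the same characterization holds, apart from countably many sizes.

**Theorem 2.2.** *Let $p\ge3$ and $n\ge3$, and let $(\kappa,f)$ be specified. Assume that $\gamma\in(-1,1)$ is not a zero of any Gegenbauer polynomial $C_m^{p/2}$, $m\ge1$. Then $T=\hat\theta$ maximizes $\inf_\theta \mathrm P_{\theta,\kappa,f}[\theta^\top T\ge\gamma]$ if and only if the distribution is FvML.*

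Some restriction on $\gamma$ is needed. Take $\gamma=0$ and $f(\kappa t)=\exp(\kappa t+\varepsilon t^2)$ on $[-1,1]$, with $0<\varepsilon<\kappa/2$. The likelihood ratio between $\theta$ and $-\theta$ is then $\exp(2n\kappa\bar X^\top\theta)$. The hemisphere centered at $\hat\theta$ contains the more likely point of each antipodal pair, so it is optimal for every $n$.

## 3. Deficiency of the spherical mean

Theorem 2.1 does not say how large the possible improvement is. We measure it by the *deficiency*
$$D_n(T;\kappa,f)=n\Big(\frac{R_n(T;\kappa,f)}{R_n^*(\kappa,f)}-1\Big).$$
First-order efficiency means only that $D_n=o(n)$.

Fix an integer $s\ge3$ and a constant $M\ge1$, and put $\eta=1/(2M)$. Let $\mathcal C(\Lambda)$ be the set of pairs $(\kappa,f)$ such that $\Lambda\le\lambda\le2\Lambda$ and such that
$$g(u)=\varphi_f(\kappa u)/\varphi_f(\kappa)$$
exists and is of class $C^s$ on $[1-\eta,1]$, with
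$$|g^{(j)}(u)|\le M\qquad\text{for }1-\eta\le u\le1,\quad j=1,\dots,s .$$
Elsewhere, $f$ is only assumed to be monotone.

The running examples of PV are $f_b(z)=\exp(\operatorname{sgn}(z)|z|^b)$, $b>0$. They have $\lambda=b\kappa^b$ and $g(u)=u^{b-1}$, so they satisfy the derivative bounds for every $s$, with $M$ depending only on $b$ and $s$.

**Proposition 3.1.** *Assume that $\Lambda_n\ge n^\varepsilon$ for some $\varepsilon>0$. Then, for any fixed integer $j$ and uniformly over $\mathcal C(\Lambda_n)$,*
$$R_n^*=\frac{d}{n\lambda}(1+o(1))\qquad\text{and}\qquad\frac{R_{n-j}^*}{R_n^*}=1+\frac jn+o\Big(\frac1n\Big).$$

An estimator whose deficiency tends to $j$ therefore performs like the best estimator that knows $(\kappa,f)$ but has $j$ fewer observations.

**Theorem 3.1.** *Assume that $\Lambda_n\ge n^\varepsilon$ for some $\varepsilon>0$, and put $\beta=\kappa\varphi_f'(\kappa)/\varphi_f(\kappa)$. Then, uniformly over $\mathcal C(\Lambda_n)$,*
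$$D_n(\hat\theta;\kappa,f)=\frac n{\lambda^2}\Big(\frac{p+1}2\,\beta^2+o(1)\Big)+o(1).$$

If $\lambda/\sqrt n\to\infty$, the spherical mean asymptotically does not lose even one observation. For the paleomagnetic data in PV, where $p=3$, $n=62$ and the estimated concentration is about 76, the leading term is about $0.02\beta^2$. On the other hand, $\beta=b-1$ for $f_b$. For $b\ne1$, the deficiency thus diverges whenever $n^\varepsilon\le\kappa_n^b=o(\sqrt n)$.

## 4. The smallest possible deficiency

We now treat $(\kappa,f)$ as unspecified and study
$$D_n^*(\Lambda)=\inf_T\sup_{(\kappa,f)\in\mathcal C(\Lambda)}D_n(T;\kappa,f).$$

Let $\rho(\tau)$ be the minimax quadratic risk for estimating $t\in[-\tau,\tau]$ from one $\mathcal N(t,1)$ observation. We use the following classical facts (Ghosh, 1964; Casella and Strawderman, 1981; Bickel, 1981). The function $\rho$ is continuous and increases to $\rho(\infty)=1$. For finite $\tau$, there is a least favorable prior with finite support, and its Bayes rule $\delta_\tau$ is minimax. This rule is bounded, and it is Lipschitz because its derivative is the posterior variance.

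For an integer $K\ge1$ and $c\in(0,\infty]$, put
$$N_K=\frac{\Gamma(K+d/2)}{K!\,\Gamma(d/2)},\qquad\tau=cM\sqrt{N_K},\qquad\Delta(K,c)=\frac{(K-2)(K+1)+2K\rho(\tau)}{d}.$$
In particular, $\Delta(K,\infty)=(K-1)(K+2)/d$.

**Theorem 4.1.** *Let $K\ge2$, and let $\Lambda_n\to\infty$ satisfy $\sqrt n/\Lambda_n^{K-1}\to c\in(0,\infty]$. Then*
$$\liminf_{n\to\infty}D_n^*(\Lambda_n)\ge\Delta(K,c).$$
*In particular, $D_n^*(\Lambda_n)\to\infty$ if $\Lambda_n\to\infty$ and $\log\Lambda_n=o(\log n)$.*

The least favorable $f$ in this result depends on $n$, whereas PV keep $f$ fixed. As $\kappa_n$ grows, however, the sample explores new parts of $f$, so a single function can be unfavorable infinitely often.

**Theorem 4.2.** *Let $K\ge2$, and let $(\kappa_n)$ satisfy $\kappa_n\ge n^\varepsilon$ for some $\varepsilon>0$ and $\kappa_n^{K-1}=o(\sqrt n)$. For any sequence of estimators $(T_n)$, there is a $C^\infty$ angular function $f$, with $\varphi_f(z)\to1$ and $z\varphi_f(z)\nearrow\infty$ as $z\to\infty$, such that*
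$$\limsup_{n\to\infty}D_n(T_n;\kappa_n,f)\ge\frac{(K-1)(K+2)}{d}.$$

To show that Theorem 4.1 is sharp, we correct the spherical mean by one scoring step. Put
$$\hat u_i=X_i^\top\hat\theta,\qquad\hat\lambda=\frac{d}{2(1-\|\bar X\|)},\qquad\mathcal Lh(u)=d\,u\,h(u)-(1-u^2)h'(u).$$
For a weight function $h$, define
$$T(h)=\frac{\hat\theta+C(h)}{\|\hat\theta+C(h)\|},\qquad C(h)=\frac{d\sum_ih(\hat u_i)(X_i-\hat u_i\hat\theta)}{\sum_i\mathcal Lh(\hat u_i)}.$$
Here $C(h)$ is replaced by $0$ if it is undefined or has norm larger than $\hat\lambda^{-1/2}$.

As a weight, take the polynomial $\hat h_K$ of degree at most $K-1$ that minimizes
$$\sum_{i=1}^n\big\{(1-\hat u_i^2)\,h(\hat u_i)^2-2\mathcal Lh(\hat u_i)\big\},\tag{4.1}$$
with $\hat h_K=1$ if there is no unique minimizer. Computing it requires solving a $K\times K$ linear system. Criterion (4.1) is score matching (Cox, 1985; Hyvärinen, 2005; Mardia, Kent and Laha, 2016), and adaptation through moment conditions of this type follows Newey (1988). Let $\hat K$ be the smallest integer $K\ge1$ with $\hat\lambda^K\ge\sqrt n$, and set $\hat K=1$ if there is none.

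At the critical rates, the top coefficient must be shrunk. Let $\ell_0,\ell_1,\dots$ be the Laguerre polynomials, orthonormal for the Gamma distribution with shape $d/2$ and scale one. Expand $\hat h_K$ in the basis $\hat\lambda\,\ell_k'(\hat\lambda(1-u))$, $k=1,\dots,K$, and write the last coefficient as $\hat t/\sqrt n$. Replacing $\hat t$ with $\delta_\tau(\hat t)$ defines a polynomial $\tilde h_K$.

**Theorem 4.3.** *Let $K\ge1$ and $s\ge\max(K,3)$. Assume that $\sqrt n/\Lambda_n^{K-1}\to c\in(0,\infty]$ and $\sqrt n/\Lambda_n^K\to0$. Put $T_n=T(\hat h_{\hat K})$ if $c=\infty$, and $T_n=T(\tilde h_K)$ if $c<\infty$. Then*
$$\lim_{n\to\infty}D_n^*(\Lambda_n)=\lim_{n\to\infty}\ \sup_{(\kappa,f)\in\mathcal C(\Lambda_n)}D_n(T_n;\kappa,f)=\Delta(K,c).$$

The estimator $T(\hat h_{\hat K})$ uses none of $f$, $\kappa$, $\Lambda_n$, $s$ or $M$. For $\Lambda_n=n^a$ and $s\ge4$, the first worst-case deficiencies are as follows.

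| Exponent $a$ | Spherical mean | Smallest possible | Smallest possible on $\mathcal S^2$ |
|---|---|---|---|
| $a>1/2$ | $0$ | $0$ | $0$ |
| $1/4<a<1/2$ | of order $n^{1-2a}$ | $4/d$ | $2$ |
| $1/6<a<1/4$ | of order $n^{1-2a}$ | $10/d$ | $5$ |
| $1/8<a<1/6$ | of order $n^{1-2a}$ | $18/d$ | $9$ |

The steps have a simple origin. In the variable $w=\lambda(1-x^\top\theta)$, the term of degree $k$ in the log-density has size $\lambda^{1-k}$. It matters only once $\lambda^{k-1}$ is at most of order $\sqrt n$. For $k\ge2$, estimating it costs $2k/d$ observations, where $k$ enters as the eigenvalue of the Laguerre operator. The term $k=1$ is a scale parameter and costs nothing.

## 5. Wrap up

For $n\ge3$, the optimality of the spherical mean is exact only in the FvML case. Over the smooth classes considered here, it holds to within a vanishing number of observations when $\lambda/\sqrt n\to\infty$. At slower polynomial rates, the spherical mean may lose an unbounded number of observations. Given enough smoothness, all but $\Delta(K,c)$ of them can be recovered, and no estimator does better in the worst case.

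Our deficiency results concern point estimation under squared chordal loss, and we have not derived analogues for the Watson and Wald tests. When $\Lambda_n^s=O(\sqrt n)$, and in particular at subpolynomial rates, we give lower bounds only.

## Appendix: Proofs

Throughout, $\sigma$ is the uniform probability measure on $\mathcal S^{p-1}$.

### A.1. Proofs of Theorems 2.1 and 2.2

Put $q(t)=f(\kappa t)$, which is bounded and bounded away from zero on $[-1,1]$. Let $P_m$ be the Gegenbauer polynomial of degree $m$ for $\mathcal S^{p-1}$, normalized by $P_m(1)=1$. For a bounded function $h$, write $[h]_m=\mathrm E[h(t)P_m(t)]$, where $t$ is a coordinate of a uniform vector. The Funk–Hecke formula states that
$$\int h(x^\top\theta)Y(x)\,d\sigma(x)=[h]_mY(\theta)$$
for any spherical harmonic $Y$ of degree $m$.

If $O$ is an independent Haar orthogonal matrix, then $O^\top T(OX_1,\dots,OX_n)$ has constant risk, equal to the $\sigma$-average risk of $T$. The spherical mean also has constant risk. Hence, for both losses, it is minimax if and only if it is a Bayes rule for the prior $\sigma$.

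In the FvML case, the posterior is FvML with mode $\hat\theta$, so $\hat\theta$ is the unique Bayes rule, and is admissible. An admissible rule with constant risk is minimax. It remains to show, for each loss, that $\hat\theta$ is a Bayes rule only in the FvML case.

**Proof of Theorem 2.1.** As in the proof of Kagan, Linnik and Rao, we reduce the problem to a Cauchy-type equation for Fourier coefficients.

If $\hat\theta$ is Bayes, then $\int\theta\prod_iq(x_i^\top\theta)\,d\sigma(\theta)$ is a multiple of $\sum_ix_i$ for almost every $(x_1,\dots,x_n)$. Let $Q$ be a primitive of $q$ and let $\mathcal D=\theta_1\partial_2-\theta_2\partial_1$. Then $\mathcal DQ(x^\top\theta)=q(x^\top\theta)(\theta_1x^{(2)}-\theta_2x^{(1)})$, where superscripts denote coordinates. Therefore, almost everywhere,
$$\sum_{l=1}^n\int\mathcal DQ(x_l^\top\theta)\prod_{i\ne l}q(x_i^\top\theta)\,d\sigma(\theta)=0.\tag{A.1}$$

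Put $a_m=[q]_m$, $b_m=[Q]_m$ and $z(\theta)=\theta_1+\mathrm i\theta_2$. The function $z^m$ is a harmonic of degree $m$, and $\mathcal Dz^m=\mathrm imz^m$. Multiply (A.1) by $z(x_1)^jz(x_2)^k\bar z(x_3)^{j+k}$, with $j,k\ge1$, and integrate over $x_1,\dots,x_n$. The terms with $l\ge4$ vanish. Dividing by $\mathrm ia_0^{n-3}\int|z|^{2(j+k)}d\sigma$ gives
$$jb_ja_ka_{j+k}+ka_jb_ka_{j+k}=(j+k)a_ja_kb_{j+k}.\tag{A.2}$$

The classical identity
$$\frac{d}{dt}\big\{(1-t^2)^{(p-3)/2}(P_{m+1}-P_{m-1})\big\}=(2m+p-2)(1-t^2)^{(p-3)/2}P_m$$
and an integration by parts yield
$$a_{m-1}-a_{m+1}=(2m+p-2)\,b_m,\qquad m\ge1.\tag{A.3}$$
For $t>0$ we have $q(t)>q(-t)$ and $Q(t)>Q(-t)$. Hence $a_1>0$, $b_1>0$ and, by (A.3), $b_2=\mathrm E[t(1-t^2)q(t)]/d>0$.

Put $\omega=b_1/a_1>0$ and $e_m=m(b_m-\omega a_m)$. Then $e_1=0$, and (A.2) becomes
$$e_ja_ka_{j+k}+a_je_ka_{j+k}=a_ja_ke_{j+k}.$$
Suppose that $m$ is the smallest index with $e_m\neq0$. Then $a_ja_{m-j}=0$ for $1\le j\le m-1$. In particular, $a_{m-1}=0$, so $m\ge3$.

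- If $m=3$, then $b_2=\omega a_2=0$, a contradiction.
- If $m\ge4$, then (A.3) gives $a_{j-1}=a_{j+1}+\omega(2j+p-2)a_j$ for $1\le j\le m-2$. Since $a_{m-1}=0$, all of $a_0,\dots,a_{m-2}$ are positive multiples of $a_{m-2}$. As $a_0>0$, they are all positive, which contradicts $a_2a_{m-2}=0$.

Thus $b_m=\omega a_m$ for all $m\ge1$, so $Q-\omega Q'$ is almost everywhere constant. It follows that $q(t)$ is proportional to $e^{t/\omega}$ almost everywhere, and, by monotonicity, everywhere on $(-1,1)$. $\square$

**Proof of Theorem 2.2.** The function
$$\Psi(x,a)=\int\mathbb I[a^\top\theta\ge\gamma]\prod_iq(x_i^\top\theta)\,d\sigma(\theta)$$
is continuous in $(x_1,\dots,x_n,a)$, because its factors are bounded and rotations act continuously on $L^1(\sigma)$. If $\hat\theta$ is Bayes, then $\bar x/\|\bar x\|$ maximizes $\Psi(x,\cdot)$ for almost every $x$, hence for every $x$ with $\bar x\ne0$.

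Call $x$ *balanced* if $\bar x=0$ and the $x_i$ do not all lie on one line through the origin. At a balanced point, the tangent spaces $x_i^\perp$ span $\mathbb R^p$, so $x\mapsto\bar x$ is a submersion. The spherical mean therefore takes every value in every neighborhood of this point. By continuity, $\Psi(x,\cdot)$ is constant.

For $m\ge1$, the $m$th Funk–Hecke coefficient of $\mathbb I[t\ge\gamma]$ is a nonzero multiple of $(1-\gamma^2)^{d/2}C_{m-1}^{p/2}(\gamma)$, so it does not vanish. Hence, for balanced $x$, the product $\prod_iq(x_i^\top\theta)$ is almost everywhere constant in $\theta$. Taking logarithms and projecting onto harmonics of degree $m$, we obtain
$$[\log q]_m\sum_iP_m(x_i^\top\theta)=0\qquad\text{for all }\theta\text{ and all }m\ge1.$$

Let $t_1,\dots,t_n$ be small and have sum zero. Since $p\ge3$, there is a nondegenerate closed polygon in $\theta^\perp$ whose sides $y_i$ have lengths $(1-t_i^2)^{1/2}$. The points $x_i=t_i\theta+y_i$ are balanced. So if $[\log q]_m\ne0$, then $P_m(t_1)+P_m(t_2)+P_m(-t_1-t_2)$ is constant near the origin. Differentiating in $t_1$ and $t_2$ gives $P_m''\equiv0$, that is, $m=1$. Thus $\log q$ is affine on $(-1,1)$. $\square$

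### A.2. Proofs of Proposition 3.1 and Theorem 3.1

**Reduction to regular models.** Call a model *regular* if its density is proportional to $\exp(\lambda\int_1^{x^\top\theta}g)$, where $g\in C^s[-1,1]$, $g(1)=1$, $1/5\le g\le2$, and the derivatives of $g$ up to order $s$ are bounded independently of $n$.

For $(\kappa,f)\in\mathcal C(\Lambda_n)$, we have $|g-1|\le1/2$ on $[1-\eta,1]$. Multiply $g-1$ by a fixed smooth cutoff that equals one on $[1-\eta/2,1]$ and vanishes below $1-\eta$. This produces a regular model. When both densities are scaled to equal one at $\theta$, they agree for $x^\top\theta\ge1-\eta/2$ and, by monotonicity, are at most $e^{-\lambda\eta/4}$ elsewhere. Their integrals are at least a constant times $\lambda^{-d/2}$. If $\Lambda_n\ge n^\varepsilon$, the total variation distance between the laws of the two samples is therefore
$$O(n\lambda^{d/2}e^{-\lambda\eta/4})=o(n^{-2}\lambda^{-1}).\tag{A.4}$$
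All risks change by at most this order. We show below that $R_n^*$ is of order $1/(n\lambda)$, so a deficiency $D_n$ changes by $o(1+D_n/n)$.

It thus suffices to treat an arbitrary sequence of regular models with $\lambda\to\infty$. Uniformity follows because the sequence is arbitrary. The three lemmas below impose no growth rate on $\lambda$.

**Notation.** Put $\nu=(n\lambda)^{-1/2}$, $\Pi=I_p-\theta\theta^\top$ and
$$u_i=X_i^\top\theta,\qquad Z_i=\Pi X_i,\qquad v_i=\|Z_i\|,\qquad w_i=\lambda(1-u_i).$$
Then $\lambda v_i^2=2w_i-w_i^2/\lambda$. Given $u_1,\dots,u_n$, the $Z_i$ are independent and spherically symmetric in $\theta^\perp$. We drop the index $i$ for a generic observation.

Write $O_*(r_n)$, or $o_*(r_n)$, for a variable whose $L^r$ norm is $O(r_n)$, or $o(r_n)$, for every finite $r$. By the Marcinkiewicz–Zygmund inequality, an average of $n$ centered i.i.d. $O_*(1)$ variables is $O_*(n^{-1/2})$. An event is *rare* if its probability is $O(n^{-r})$ for every $r$.

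The density of $w$ on $(0,2\lambda)$ is proportional to
$$w^{d/2-1}\Big(1-\frac w{2\lambda}\Big)^{d/2-1}\exp\Big(-\int_0^wg(1-x/\lambda)\,dx\Big).$$
The exponential factor tends to $e^{-w}$ and is at most $e^{-w/5}$. Let $W$ have the Gamma$(d/2)$ distribution. The range $w>\lambda$ contributes an exponentially small amount, so dominated convergence gives
$$\mathrm E[H_n(w)]\to\mathrm E[H(W)]\tag{A.5}$$
whenever $H_n\to H$ pointwise under a common polynomial bound. In particular, $w=O_*(1)$, $Z=O_*(\lambda^{-1/2})$ and $e:=\mathrm E[u]\to1$.

We will use the standard Laguerre identities
$$w\ell_k''+(d/2-w)\ell_k'=-k\ell_k,\qquad\mathrm E[W\ell_j'(W)\ell_k'(W)]=k\,\mathbb I[j=k],\qquad|\ell_k^{(k)}|=N_k^{-1/2}.\tag{A.6}$$
As $\ell_1'$ is a nonzero constant, $\mathrm E[W\ell_k'(W)]=0$ for $k\ge2$.

For $h\in C^1[-1,1]$, define
$$S(h)=\frac1n\sum_ih(u_i)Z_i,\qquad a(h)=\frac1d\,\mathrm E[\mathcal Lh(u)]=\frac\lambda d\,\mathrm E[g(u)h(u)v^2].\tag{A.7}$$
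The last equality follows by integrating the derivative of $(1-u^2)^{d/2}h(u)\exp(\lambda\int_1^ug)$ over $[-1,1]$. For a random $h$, the expectation is taken with $h$ held fixed. By (A.5), $a(g)\to1$. Finally, put
$$U=\frac{S(g)}{a(g)},\qquad B=\mathrm E\|U\|^2=\frac{d}{n\lambda\,a(g)}=d\nu^2(1+o(1)).$$

The first lemma keeps the remainder in the Cramér–Rao and van Trees inequalities on manifolds (Hendriks, 1991; Jupp, 2010).

**Lemma A.1.** *Let $\bar{\mathrm E}$ denote expectation when $\theta$ is drawn from $\sigma$. For any estimator $T$,*
$$(1+B)\,\bar{\mathrm E}\|T-\theta\|^2=B+\bar{\mathrm E}\|\Pi T-U\|^2+\tfrac14\bar{\mathrm E}\|T-\theta\|^4 .$$

*Proof.* The spherical gradient of the log-likelihood is $n\lambda S(g)$. The function $\theta\mapsto T^\top\theta$ has gradient $\Pi T$ and Laplacian $-d\,T^\top\theta$. Integrating by parts in $\theta$ gives $n\lambda\bar{\mathrm E}[(\Pi T)^\top S(g)]=d\,\bar{\mathrm E}[T^\top\theta]$, that is,
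$$\bar{\mathrm E}[(\Pi T)^\top U]=B\big(1-\tfrac12\bar{\mathrm E}\|T-\theta\|^2\big).$$
Now expand $\|\Pi T-U\|^2$ and use $\|\Pi T\|^2=\|T-\theta\|^2-\|T-\theta\|^4/4$. $\square$

Call a deterministic function $h(u)=H(\lambda(1-u))$ *tame* if $H$ and its first three derivatives are bounded on $[0,2\lambda]$ by a polynomial that does not depend on $n$. For instance, $\lambda(g-1)$ is tame. Put
$$y=\Pi\hat\theta,\quad\hat w_i=\lambda(1-\hat u_i),\quad\hat S(h)=\frac1n\sum_ih(\hat u_i)(X_i-\hat u_i\hat\theta),\quad\hat a(h)=\frac1{nd}\sum_i\mathcal Lh(\hat u_i).$$

**Lemma A.2.** *(i) We have*
$$\hat\theta-\theta=O_*(\nu),\qquad\|\bar X\|=e+O_*\Big(\frac1{\lambda\sqrt n}\Big),\qquad ey=\bar Z+O_*\Big(\frac\nu{\lambda\sqrt n}\Big).$$
*(ii) If $H$, $H'$ and $H''$ have a fixed polynomial bound, then*
$$\frac1n\sum_iH(\hat w_i)=\frac1n\sum_iH(w_i)+O_*(1/n).$$
*(iii) If $h$ is tame, then*
$$\hat a(h)=a(h)+O_*(n^{-1/2}),\qquad\Pi\hat S(h)=S(h)-a(h)y+O_*(\nu/\sqrt n).$$

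*Proof.* (i) Write $\bar X=\bar u\theta+\bar Z$, where $\bar Z=O_*(\nu)$ and $\bar u=e+O_*(1/(\lambda\sqrt n))$. Then $\|\hat\theta-\theta\|\le2\|\bar X-e\theta\|/e=O_*(\nu)$. The other claims follow from $\|\bar X\|-\bar u=\|\bar X\|(1-\hat\theta^\top\theta)=O_*(\nu^2)$ and $\|\bar X\|y=\bar Z$.

(ii) Since $\hat u_i=(\hat\theta^\top\theta)u_i+Z_i^\top y$, we have $\hat w_i=w_i-\lambda Z_i^\top y+O_*(1/n)$, where $\lambda Z_i^\top y=O_*(n^{-1/2})$. Taylor's formula gives
$$H(\hat w_i)=H(w_i)-\lambda H'(w_i)Z_i^\top y+O_*(1/n).\tag{A.8}$$
The variables $H'(w_i)Z_i$ are centered, so their average is $O_*(\nu)$. As $\lambda\nu^2=1/n$, the claim follows.

(iii) The first statement follows from (ii), applied to $\mathcal Lh=d(1-w/\lambda)H+(2w-w^2/\lambda)H'$. For the second, multiply (A.8) by
$$\Pi(X_i-\hat u_i\hat\theta)=Z_i-u_iy+O_*\big(\nu/(\lambda\sqrt n)\big)$$
and average. This yields
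$$\Pi\hat S(h)=S(h)-\frac1n\sum_i\big\{u_iH(w_i)\Pi+\lambda H'(w_i)Z_iZ_i^\top\big\}\,y+O_*(\nu/\sqrt n).$$
The matrices in braces are i.i.d. and $O_*(1)$, with mean $a(h)\Pi$. $\square$

By (ii) and (A.5),
$$\frac\lambda{\hat\lambda}=\frac2{nd}\sum_i\hat w_i=1+o(1)+O_*(n^{-1/2}).\tag{A.9}$$

**Lemma A.3.** *Suppose that, outside a rare event, a random weight is a positive multiple of $h=g+n^{-1/2}\sum_k\xi_kh_k$. Here the sum has a fixed number of terms, the $h_k$ are tame, and $\xi_k=O_*(1)$. Then the corresponding estimator $T$ satisfies $T-\theta=O_*(\nu)$ and*
$$\Pi T-U=n^{-1/2}\sum_k\xi_k\{S(h_k)-a(h_k)U\}+o_*(\nu/\sqrt n).$$

*Proof.* By construction, $\|T-\theta\|\le\hat\lambda^{-1/2}+\|\hat\theta-\theta\|=O_*(\lambda^{-1/2})$. By Hölder's inequality, a rare event contributes $O_*(\nu n^{-r})$ for every $r$, so it may be ignored. Rescaling the weight does not change the estimator.

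Put $\epsilon=1/(\lambda\sqrt n)+1/n$, so that $\epsilon=o(n^{-1/2})$. Decompose
$$h=1+\lambda^{-1}\{\lambda(g-1)\}+n^{-1/2}\sum_k\xi_kh_k.$$
For the constant term, $\hat S(1)=0$, $\hat a(1)=\|\bar X\|$ and $a(1)=e$, and we apply Lemma A.2(i). For the other terms, we apply Lemma A.2(iii). By linearity,
$$\hat a(h)=a(h)+O_*(\epsilon),\qquad\Pi\hat S(h)=S(h)-a(h)y+O_*(\nu\epsilon).$$

Moreover, $a(h)=a(g)+O_*(n^{-1/2})$, so $a(h)$ and $\hat a(h)$ exceed $1/2$ outside a rare event. Since $\hat S(h)$ is orthogonal to $\hat\theta$, we also have $\|\hat S(h)\|\le2\|\Pi\hat S(h)\|$ outside a rare event. Hence $C(h)=\hat S(h)/\hat a(h)=O_*(\nu)$, and by (A.9) its truncation is a rare event. As $\|\hat\theta+C(h)\|=1+O_*(\nu^2)$, we get
$$\Pi T=y+\frac{\Pi\hat S(h)}{\hat a(h)}+O_*(\nu^3)=\frac{S(h)}{a(h)}+O_*(\nu\epsilon).$$
The result follows from $S(g)=a(g)U$ and $a(h)=1+o_*(1)$. $\square$

**Proof of Proposition 3.1.** Lemma A.1 gives $R_n^*\ge B/(1+B)$. The estimator $T(g)$ is equivariant, so its risk is constant in $\theta$. By Lemmas A.1 and A.3, this risk is at most $B+o(\nu^2/n)+O(\nu^4)$. Since $\nu^2=o(1/n)$,
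$$R_n^*=B\,(1+o(1/n)).$$
Both claims follow, because $nB$ does not depend on the sample size for a given model. $\square$

Combining this expansion with Lemma A.1 gives, for any sequence of regular models with $\lambda\to\infty$,
$$D_n(T)\ge(1+o(1))\,\frac n{d\nu^2}\,\bar{\mathrm E}\|\Pi T-U\|^2+o(1),\tag{A.10}$$
where the $o(1)$ terms do not depend on $T$. The relation holds with equality when $T$ is equivariant and $T-\theta=O_*(\nu)$.

**Proof of Theorem 3.1.** We have $\beta=g'(1)$ and $g(u)=1-\beta w/\lambda+O(w^2/\lambda^2)$. By (A.5),
$$a(g)=\mathrm E[ug(u)]-\frac1d\mathrm E[v^2g'(u)]=e-\frac{\beta(d/2+1)}\lambda+o(1/\lambda).$$
The function $r=1/e-g/a(g)$ therefore satisfies $\lambda r(u)=\beta(w-d/2-1)+o(1)(1+w^2)$. Consequently,
$$\mathrm E\|S(r)\|^2=\frac{\nu^2}{\lambda^2}\Big(2\beta^2\,\mathrm E[W(W-d/2-1)^2]+o(1)\Big)=\frac{d\nu^2}{\lambda^2}\Big(\frac{p+1}2\beta^2+o(1)\Big).$$
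By Lemma A.2(i), $\Pi\hat\theta-U=S(r)+o_*(\nu/\lambda)$. The equality case of (A.10) concludes the proof. $\square$

### A.3. Proofs of Theorems 4.1 and 4.2

By (A.10), an estimator with small deficiency must nearly reproduce the efficient influence function, and this function has to be learned from the data. A qualitative form of this idea is due to Klaassen (1987).

**Proof of Theorem 4.1.** *Step 1: a least favorable family.* Fix positive numbers $A_2,\dots,A_K$ with $A_K<\tau$. Put $\mu=(1+\varepsilon)\Lambda_n$, where $\varepsilon\in(0,1)$ satisfies $(1+\varepsilon)^{K-1}A_K<\tau$. In this proof, $w=\mu(1-u)$ and $\nu=(n\mu)^{-1/2}$.

Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[1-\eta,1]$ and to zero below $1-3\eta/2$. For $t\in\prod_k[-A_k,A_k]$, consider the density proportional to $\exp(\int_1^{x^\top\theta}\psi_t)$, where
$$\psi_t(u)=\mu\Big\{1-n^{-1/2}\chi(u)\sum_{k=2}^Kt_k\ell_k'(w)\Big\}.\tag{A.11}$$

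View $n^{-1/2}\sum_kt_k\ell_k'(\mu(1-u))$ as a polynomial in $1-u$. Its coefficients of degree below $K-1$ tend to zero. By (A.6), its leading term is $m_t(1-u)^{K-1}/(K-1)!$, with
$$|m_t|\le A_K\,\mu^{K-1}(nN_K)^{-1/2}.$$
The right-hand side converges to a limit smaller than $M$, which is zero if $c=\infty$. Hence $|\psi_t/\mu-1|\le3/4+o(1)$ on $[-1,1]$, and $\lambda=\psi_t(1)=\mu(1+O(n^{-1/2}))$. For large $n$, the derivatives of $g=\psi_t/\lambda$ are bounded by $M$ on $[1-\eta,1]$. These models are thus regular and correspond to elements of $\mathcal C(\Lambda_n)$. All limits below are uniform in $t$.

The log-density equals $-w+n^{-1/2}\sum_kt_k\tilde\ell_k(w)$ up to a constant. Here $\tilde\ell_k$ is polynomially bounded and agrees with $\ell_k$ on $[0,\eta\mu]$.

*Step 2: dependence of $U$ on $t$.* Put $\alpha_t=d^{-1}\mathrm E_t[\mu v^2(\psi_t/\mu)^2]$, which tends to one, and $S_k=S(\chi\,\ell_k'(w))$. In model $t$, the variable $U$ is
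$$U_t=\alpha_t^{-1}\Big(\bar Z-n^{-1/2}\sum_kt_kS_k\Big).$$
Differentiating under the integral sign and using (A.5),
$$d\sqrt n\,\frac{\partial\alpha_t}{\partial t_k}=\mathrm{Cov}_t\big[\tilde\ell_k,\ \mu v^2(\psi_t/\mu)^2\big]-2\mathrm E_t\big[\mu v^2(\psi_t/\mu)\chi\ell_k'\big]\to2\mathrm E[W\ell_k(W)]-4\mathrm E[W\ell_k'(W)].$$
This limit is zero for $k\ge2$. Thus $\alpha_t=\alpha_0+o(n^{-1/2})$ and
$$U_t=U_0-n^{-1/2}\sum_kt_kS_k+o_*(\nu/\sqrt n).\tag{A.12}$$

*Step 3: averaging.* Draw $\theta$ from $\sigma$. Independently, draw each $t_k$ from the finitely supported least favorable prior $\pi_k$ for a normal mean in $[-A_k,A_k]$.

The variables $\Pi T$, $U_0$ and $S_k$ are functions of $\theta$, the data and any randomization used by $T$. Given these, the law of $t$ depends only on $\mathbf u=(u_1,\dots,u_n)$. Let $\Sigma(\mathbf u)$ be its covariance matrix, which is bounded. Then
$$\mathrm E\Big\|\Pi T-U_0+n^{-1/2}\sum_kt_kS_k\Big\|^2\ge\frac1n\sum_{j,k}\mathrm E\big[\Sigma_{jk}(\mathbf u)\,S_j^\top S_k\big].$$
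By conditional symmetry of the $Z_i$, (A.5) and (A.6),
$$\mathrm E[S_j^\top S_k\mid\mathbf u]=\frac{\nu^2}n\sum_i\mu v_i^2\chi(u_i)^2\ell_j'(w_i)\ell_k'(w_i)=\nu^2\big(2k\,\mathbb I[j=k]+o_*(1)\big).\tag{A.13}$$
Combining these facts with (A.10), (A.12) and Minkowski's inequality gives, uniformly in $T$,
$$\max_tD_n(T;t)\ge\frac1d\sum_{k=2}^K2k\,\mathrm E[\Sigma_{kk}(\mathbf u)]+o(1).\tag{A.14}$$

*Step 4: the Bayes risks.* The quantity $\mathrm E[\Sigma_{kk}]$ is the Bayes risk for estimating $t_k$ from $\mathbf u$. It can only decrease if the other coordinates of $t$ are revealed, so fix them.

The model is then an exponential family in $t_k$. Its log-normalizer has second derivative $\mathrm{Var}_t[\tilde\ell_k(w)]$, which tends to one. The likelihood ratio of $t_k=x$ to $t_k=0$ is therefore
$$L_x=\exp\big(x\zeta-x^2/2+o(1)\big),$$
where $\zeta$ is the sum $n^{-1/2}\sum_i\tilde\ell_k(w_i)$, centered under $t_k=0$. By Lyapunov's theorem, $\zeta$ is asymptotically standard normal under $t_k=0$.

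The Bayes risk is the expectation under $t_k=0$ of $\min_b\sum_x\pi_k(x)(x-b)^2L_x$. This is a nonnegative continuous function of finitely many likelihood ratios. By the portmanteau theorem, $\liminf\mathrm E[\Sigma_{kk}]\ge\rho(A_k)$.

Insert this in (A.14), then let $A_2,\dots,A_{K-1}\to\infty$ and $A_K\uparrow\tau$. Since $\sum_{k=2}^{K-1}2k=(K-2)(K+1)$, the bound follows. If $\log\Lambda_n=o(\log n)$, it applies with $c=\infty$ for every $K$. $\square$

**Proof of Theorem 4.2.** Use the family (A.11) with $M=1$ and $\mu=\kappa_n$. Extend $\chi$ smoothly so that it vanishes outside $[1/4,2]$, and write $\Delta=\Delta(K,\infty)$.

Apply the previous proof with all $A_k=i$, for $i=1,2,\dots$ We can choose increasing sample sizes $n_i$ and parameters $t^{(i)}$ such that:

- $D_{n_i}(T_{n_i};t^{(i)})\ge\rho(i)\Delta-1/i$;
- $\kappa_{n_{i+1}}>8\kappa_{n_i}$;
- $\psi_{t^{(i)}}/\kappa_{n_i}-1$ and its derivative are at most $2^{-i-3}$ in absolute value.

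Define $\varphi_f(z)=\psi_{t^{(i)}}(z/\kappa_{n_i})/\kappa_{n_i}$ on the disjoint intervals $[\kappa_{n_i}/4,2\kappa_{n_i}]$, and $\varphi_f=1$ elsewhere. Then $f(z)=\exp\int_0^z\varphi_f$ is smooth, $\varphi_f\to1$, and $(z\varphi_f)'>0$.

At sample size $n_i$, the density given by $(\kappa_{n_i},f)$ is proportional to that of model $t^{(i)}$ on $\{x^\top\theta\ge1/2\}$. The bound (A.4) therefore applies to this pair of models, and the result follows. $\square$

### A.4. Proof of Theorem 4.3

Since $D_n\ge0$ and $\Delta(1,\infty)=0$, Theorem 4.1 leaves only the upper bound to be proved. The assumptions imply that $\Lambda_n\ge n^{1/(2K)}$ for large $n$, so we may work with a sequence of regular models. If $c=\infty$, then (A.9) shows that $\hat K\ne K$ is a rare event.

*Step 1: the estimated weight.* Let $g_K$ be the Taylor polynomial of $g$ at $1$, of degree $K-1$. Since $s\ge\max(K,3)$, the function $\lambda^K(g-g_K)$ is tame. Also, $\lambda^{-K}=o(n^{-1/2})$. Put $h_k(u)=\ell_k'(\lambda(1-u))$ and write
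$$\hat h_K/\lambda=g_K+n^{-1/2}\sum_{k=1}^K\xi_kh_k.$$
The normal equations for (4.1) are, for $j=1,\dots,K$,
$$\sum_k\hat G_{jk}\xi_k=n^{-1/2}\sum_i\big\{\mathcal Lh_j(\hat u_i)-\lambda(1-\hat u_i^2)g_K(\hat u_i)h_j(\hat u_i)\big\},\tag{A.15}$$
where $\hat G_{jk}=n^{-1}\sum_i\lambda(1-\hat u_i^2)h_j(\hat u_i)h_k(\hat u_i)$.

By Lemma A.2(ii), (A.5) and (A.6),
$$\hat G_{jk}=2k\,\mathbb I[j=k]+o(1)+O_*(n^{-1/2}).$$
So $\hat G$ has a bounded inverse outside a rare event. From now on, we discard rare events, as Lemma A.3 allows.

On the right of (A.15), replacing $\hat u_i$ by $u_i$ costs $O_*(n^{-1/2})$, by Lemma A.2(ii). Replacing $g_K$ by $g$ then costs $O_*(\sqrt n\lambda^{-K})=o_*(1)$. The resulting summands are centered, by (A.7). Up to a polynomially bounded term of order $1/\lambda$, they equal
$$2w_i\ell_j''(w_i)+(d-2w_i)\ell_j'(w_i)=-2j\,\ell_j(w_i).$$
It follows that
$$\xi_k=\zeta_k+o_*(1),\qquad\zeta_k=-n^{-1/2}\sum_i\big(\ell_k(w_i)-\mathrm E[\ell_k(w)]\big).$$
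Each $\zeta_k$ is an $O_*(1)$ function of $\mathbf u=(u_1,\dots,u_n)$. It is asymptotically standard normal, and $\mathrm E[\zeta_k^2]\to1$.

*Step 2: the case $c=\infty$.* Apply Lemma A.3 and consider the terms in turn.

- The term $g_K-g$ contributes $o_*(\nu/\sqrt n)$.
- The term $k=1$ does too, because $h_1$ is constant and $S(1)-a(1)U=\bar Z-eU=o_*(\nu)$.
- For $k\ge2$, (A.7) gives $a(h_k)\to(2/d)\mathrm E[W\ell_k'(W)]=0$.

Hence
$$\Pi T_n-U=n^{-1/2}\sum_{k=2}^K\zeta_kS(h_k)+o_*(\nu/\sqrt n).$$
Condition on $\mathbf u$, as in (A.13). Since $T_n$ is equivariant, the equality case of (A.10) gives
$$D_n(T_n)=\frac1d\sum_{k=2}^K2k\,\mathrm E[\zeta_k^2]+o(1).\tag{A.16}$$
This converges to $(K-1)(K+2)/d$.

*Step 3: the case $c<\infty$.* Here $K\ge2$. Let $t_n/\sqrt n$ be the coefficient of $h_K$ in the expansion of $g_K$ in the basis $h_1,\dots,h_K$. By (A.6),
$$|t_n|=\sqrt{nN_K}\,\lambda^{1-K}|g^{(K-1)}(1)|\le\tau+o(1).$$
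Comparing leading coefficients and using (A.9),
$$\hat t=(\lambda/\hat\lambda)^K(t_n+\xi_K)=t_n+\zeta_K+o_*(1).$$

Again by (A.9), $(\hat\lambda/\lambda)\ell_K'(\hat\lambda(1-u))$ differs from $h_K$ by a combination of $h_1,\dots,h_K$ with $o_*(1)$ coefficients. Since $\delta_\tau$ is Lipschitz, $\tilde h_K/\lambda$ has the expansion found in Step 1, with $\zeta_K$ replaced by
$$\tilde\zeta_K=\delta_\tau(t_n+\zeta_K)-t_n.$$
This variable is a bounded function of $\mathbf u$, so (A.16) holds with the same replacement.

Along any subsequence on which $t_n\to t\in[-\tau,\tau]$, the quantity $\mathrm E[\tilde\zeta_K^2]$ converges to the risk of $\delta_\tau$ at $t$, which is at most $\rho(\tau)$. Thus $\limsup D_n(T_n)\le\Delta(K,c)$. $\square$
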